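\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\EN}{\mathrm{EN}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{How Much Can Split Regularized Regression Gain over the Elastic Net?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split regularized regression (SplitReg) averages $G$ elastic net models that are fitted jointly under a non-convex diversity penalty. We prove lower bounds on the in-sample prediction risk of its global minimizers. They hold for Gaussian errors, every fixed design and every mean vector. Suppose that the tuning is non-random and the signal to noise ratio is bounded. If SplitReg has risk $R$, in units of the error variance, then its base elastic net, with the penalty doubled, has risk $O(G\sqrt R)$. The constant does not depend on the dimension or on the strength of the diversity penalty. Hence a bounded number of models gives consistent predictions only when the elastic net already does. We also show that the best elastic net has risk at most of order $\sqrt R+G^2R+1/n$, up to a logarithmic factor in the first term, and that the first two terms are attained. The first bound extends, with a small remainder, to tuning parameters selected from a fixed list by cross-validation. Both bounds can fail for coordinate-wise minimizers.
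\end{abstract}

\section{Introduction}

Consider a response $y\in\R^n$ and a fixed design $X\in\R^{n\times p}$ with columns $x_1,\dots,x_p$. We assume throughout that
\[
y=\mu+\eps,\qquad \eps\sim N(0,\sigma^2I_n),\quad \sigma>0 .
\]
The linear model is the case $\mu=X\beta_0$. We call the design \emph{standardized} if its columns are centered and have squared norm $n$. The risk of a fitted vector $\hat\mu$ is $\E\|\hat\mu-\mu\|^2/(n\sigma^2)$, and the signal to noise ratio is $\SNR=\|\mu\|^2/(n\sigma^2)$.

The elastic net (Zou and Hastie, 2005) reduces variance by shrinking the coefficients of one model. Christidis, Lakshmanan, Smucler and Zamar (2017) proposed to reduce it further by distributing the predictors among $G$ models. Their estimator, SplitReg, minimizes
\begin{equation}\label{eq:obj}
\sum_{g=1}^G\left\{\frac{\|y-X\beta^g\|^2}{2n}+\lambda_s\Big(\frac{1-\alpha}{2}\|\beta^g\|^2+\alpha\|\beta^g\|_1\Big)\right\}
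+\lambda_d\sum_{g<h}\sum_{j=1}^p|\beta_j^g||\beta_j^h|
\end{equation}
and predicts with the average $\bar\beta=G^{-1}\sum_g\beta^g$. Taking $G=1$ gives the elastic net, which is called the base estimator. In their experiments SplitReg generally predicts better than its base estimator. Their consistency theorem, however, gives the usual slow rate bound for the elastic net plus a non-negative term in $\lambda_d$. This leaves two questions open: \emph{can SplitReg be consistent in problems where the elastic net is not, and how much smaller can its risk be?}

Later work on split ensembles gives upper bounds. Christidis, Van Aelst and Zamar (2018) bound the empirical variance of the ensemble in terms of the overlap between its models, and Christidis, Van Aelst and Zamar (2021) prove consistency for a logistic version. Comparisons with a single shrinkage estimator are available when the groups are chosen without looking at the response. Reeve and Brown (2018) compute the degrees of freedom of diverse ensembles with fixed basis functions. LeJeune, Javadi and Baraniuk (2020) and Ruben et al.\ (2024) compare ensembles built on random subsets or random features with ridge regression. Slow rate lower bounds on particular designs are known for the Lasso (Foygel and Srebro, 2011; Dalalyan, Hebiri and Lederer, 2017) and for coordinate-separable penalties (Zhang, Wainwright and Jordan, 2017). The work closest to ours is Bellec (2018), whose noise barrier is a lower bound that holds on every design for estimators penalized by a seminorm. None of these lower bounds covers \eqref{eq:obj}, which is not convex and chooses its groups from the data. We know of no earlier lower bound for SplitReg that holds on every design.

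Section 2 states our lower bounds and explains why they hold. Section 3 gives two designs on which they are attained. Together these determine the largest possible gain from splitting, up to a constant when $G$ is bounded and up to a logarithmic factor in general. Section 4 discusses the scope of the results. All proofs are in the Appendix.

\section{Lower bounds for SplitReg}

By SplitReg we mean any measurable choice of a \emph{global} minimizer of \eqref{eq:obj}, as in the consistency theorem of Christidis et al.\ (2017). We write $R$ for the risk of $X\bar\beta$, $R_{\EN}(\alpha,\lambda_s)$ for the risk of the elastic net, and
\[
R^*=\inf_{\alpha\in[0,1],\ \lambda_s>0}R_{\EN}(\alpha,\lambda_s).
\]
The letters $c$ and $C$ denote positive absolute constants whose values may change. In this section $X$ and $\mu$ are arbitrary. In particular, the design need not be standardized and the linear model need not hold.

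\begin{theorem}\label{th:main}
Let $G\ge1$, $\alpha\in[0,1]$, $\lambda_s>0$ and $\lambda_d\ge0$ be non-random. Then
\[
R\ \ge\ c\,\frac{R_{\EN}(\alpha,2\lambda_s)^2}{G^2+\SNR}.
\]
\end{theorem}

Consider a sequence of problems with bounded $\SNR$, in which $p$ may grow arbitrarily fast. The theorem has three consequences.
\begin{enumerate}
\item If $G$ is bounded and $R\to0$, then $R_{\EN}(\alpha,2\lambda_s)\to0$. Since $\lambda_d=0$ returns the elastic net, the two methods can be tuned to be consistent on exactly the same sequences of problems.
\item If $G$ is bounded, splitting can at most double the exponent of the rate of convergence.
\item If the best elastic net has risk bounded away from zero, then the risk of SplitReg is at least of order $G^{-2}$.
\end{enumerate}
The comparison keeps $\alpha$ fixed, so SplitReg with a Lasso penalty is compared with the Lasso itself.

The proof rests on two features of the diversity penalty. A variable that no model uses can be added to one model at no diversity cost. If a variable is in use, the penalty is locally linear in any one of its non-zero coefficients, so it adds no curvature in that direction. Each variable is therefore free to fit noise in at least one model, however large $\lambda_d$ is, and that model has weight $1/G$. A small value of $R$ then implies that the active variables have few degrees of freedom, and that the sparsity penalty alone controls the noise on the inactive ones.

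These two facts do not immediately control the elastic net, which can use cancellations between active and inactive variables. We combine them by means of the Borsuk--Ulam theorem, which avoids any dependence on $p$.

\subsection{The number of models}

Theorem \ref{th:main} would allow SplitReg to square the risk and also divide it by $G^2$. The next result shows that, up to logarithms, it can do only one of the two.

\begin{theorem}\label{th:G}
Under the assumptions of Theorem \ref{th:main}, let $L=\sqrt{\log(eG)\log(8p)}$. Then
\[
R^*\le C\left\{L\sqrt{(1+\SNR)\,R}+G^2R+\frac1n\right\}.
\]
If $\alpha=1$, the bound also holds with $R^*$ replaced by the risk of the best Lasso.
\end{theorem}

\subsection{Tuning parameters chosen from the data}

In practice the tuning parameters are selected by cross-validation. Selection from a fixed list changes Theorem \ref{th:main} very little.

\begin{theorem}\label{th:cv}
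Fix $J$ non-random candidates $(G_m,\alpha_m,\lambda_{s,m},\lambda_{d,m})$ with $G_m\le G$ and $\lambda_{s,m}>0$. Select one of them by any measurable, possibly randomized, rule, and let $R$ be the risk of the selected SplitReg fit. Then
\[
\min_{m\le J}R_{\EN}(\alpha_m,2\lambda_{s,m})\le C\,G\sqrt{(1+\SNR)\Big(R+\frac{\log J}{n}\Big)} .
\]
\end{theorem}

The rule may even use $\mu$. Thus the first consequence of Theorem \ref{th:main} remains true whenever $\log J=o(n)$.

\section{Sharpness of the bounds}

Both examples contain pairs of nearly opposite columns, a device used in the slow rate constructions of Foygel and Srebro (2011) and Zhang et al.\ (2017). They also contain many orthogonal predictors that are unrelated to the response. The elastic net must either miss the signal carried by the pairs or fit these irrelevant predictors.

\subsection{The case of two models}

In the first example the mean has two exact representations with disjoint supports. Mixing them gives an inexact representation with a smaller penalty, which the elastic net prefers. The diversity penalty keeps the two representations in separate models.

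\begin{prop}\label{pr:two}
Let $1\le k\le cn$, $\delta=k\log(n/k)/n$ and $1\le s\le\delta^{-1/4}$. There are a standardized design with $p\le n$ and a mean $\mu=X\beta_0$ with $\SNR\le s$ for which $R^*\ge c\sqrt{s\delta}$, while SplitReg with $G=2$, $\alpha=1$, $\lambda_s=\sigma\sqrt{2\log(n/k)/n}$ and any $\lambda_d\ge1$ has $R\le C\delta$.
\end{prop}

So the square in Theorem \ref{th:main} cannot be improved, and the term $\SNR$ cannot be removed.

\subsection{The case of many models}

In the second example every model has its own copy of the relevant predictors. Each irrelevant predictor is in effect fitted only once, and averaging divides its coefficient by $G$.

\begin{prop}\label{pr:many}
Let $G\ge2$ and $1\le N\le n-3$. There are a standardized design with $p=N+2G$, a mean $\mu=X\beta_0$ with $\SNR=1$ and a value $\lambda_s>0$ for which $R^*\ge cN/n$, while SplitReg with $\alpha=1$ and any $\lambda_d\ge1$ has $R\le C(1+N/G^2)/n$.
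\end{prop}

\subsection{The largest possible gain}

Consider all linear models with $\SNR\le1$ and a standardized design with $n$ rows and at most $p$ columns. Let $\mathcal F(\rho)$ be the supremum of $R^*$ over those in which SplitReg, with at most $G$ models and some non-random tuning with $\lambda_s>0$, has $R\le\rho$.

\begin{cor}\label{cor}
If $n\ge C$, $G\ge2$, $p\ge n+2G$ and $C\log(n)/n\le\rho\le1$, then
\[
c\min\{1,\ \sqrt\rho+G^2\rho\}\ \le\ \mathcal F(\rho)\ \le\ C\min\{1,\ \min(G,L)\sqrt\rho+G^2\rho\}.
\]
\end{cor}

Up to the logarithmic factor, two models achieve the largest possible gain until $G$ reaches order $\rho^{-1/4}$. To reach risk $\rho$ in a problem where $R^*$ is of order one, a number of models of order $\rho^{-1/2}$ is necessary, and on some designs it is sufficient.

\section{Discussion}\label{sec:disc}

We have shown how far the risk of SplitReg can fall below that of the elastic net. The theorems concern global minimizers and equal weights, and neither restriction can be dropped.

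\begin{prop}\label{pr:local}
Take the problem of Proposition \ref{pr:many} with $G=2$ and $N=n-3$, so that $R^*\ge c$, and let $\lambda_d=\sqrt n$.
\begin{enumerate}
\item Some coordinate-wise minimizer of \eqref{eq:obj} has an average with risk at most $C/n$.
\item Some global minimizer has a second model whose own risk is at most $C/n$.
\end{enumerate}
\end{prop}

Convergence of coordinate descent to a coordinate-wise minimizer is therefore not enough to carry our bounds over to its output. The second statement shows that unequal weights could escape the limits proved here.

Our results are about orders of magnitude of the in-sample risk. They are compatible with the constant factor gains that Christidis et al.\ (2017) observed on independent test data. We do not know whether the factor $L$ in Theorem \ref{th:G} is needed.

\section*{References}
\begin{description}\small\itemsep0pt
\item Ando, T. and Zhan, X. (1999). Norm inequalities related to operator monotone functions. \emph{Math. Ann.} 315, 771--780.
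\item Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Christidis, A., Lakshmanan, L., Smucler, E. and Zamar, R. (2017). Split regularized regression. arXiv:1712.03561.
\item Christidis, A., Van Aelst, S. and Zamar, R. (2018). Objective-driven ensembles: bridging the gap between interpretable sparsity and algorithmic prediction. arXiv:1812.05678, revised version.
\item Christidis, A., Van Aelst, S. and Zamar, R. (2021). Data-driven logistic regression ensembles with applications in genomics. arXiv:2102.08591.
\item Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23, 552--581.
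\item Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.
\item Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 178--215.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.
\item LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. \emph{AISTATS}. arXiv:1910.04743.
\item Reeve, H. and Brown, G. (2018). Diversity and degrees of freedom in regression ensembles. arXiv:1803.00314.
\item Ruben, B. S., Tong, W. L., Chaudhry, H. T. and Pehlevan, C. (2024). No free lunch from random feature ensembles. arXiv:2412.05418.
\item Schechtman, G. (1989). A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem. \emph{Lecture Notes in Math.} 1376, 274--277.
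\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 752--799.
\item Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. \emph{J. R. Stat. Soc. B} 67, 301--320.
\end{description}

\section*{Appendix: Proofs}

\subsection*{Notation and auxiliary results}

Dividing $y$, the coefficients and $\alpha\lambda_s$ by $\sigma$, while keeping $(1-\alpha)\lambda_s$ and $\lambda_d$ fixed, reduces to the case $\sigma=1$. We then divide $X$ and $y$ by $\sqrt n$. From now on $\eps\sim N(0,\tau^2I_n)$ with $\tau^2=1/n$, the risk is $\E\|\hat\mu-\mu\|^2$, $\SNR=\|\mu\|^2$, and standardized columns have norm one.

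Put $\lambda=\alpha\lambda_s$ and $\kappa=(1-\alpha)\lambda_s$. For a response $z$, the elastic net and SplitReg objectives are
\begin{align*}
Q_{\lambda,\kappa}(z,b)&=\tfrac12\|z-Xb\|^2+\lambda\|b\|_1+\tfrac\kappa2\|b\|^2,\\
O(z,\beta)&=\sum_gQ_{\lambda,\kappa}(z,\beta^g)+\lambda_d\sum_{g<h}\sum_j|\beta^g_j\beta^h_j| .
\end{align*}
Let $\lambda_0=\min(\lambda_d,\kappa)$. The quadratic penalties on variable $j$ add up to at least $\frac{\kappa-\lambda_0}2\sum_g(\beta_j^g)^2+\frac{\lambda_0}2(\sum_g|\beta_j^g|)^2$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
O(z,\beta)/G\ge Q_{\lambda,\bar\kappa}(z,\bar\beta),\qquad \bar\kappa=\kappa+(G-1)\lambda_0 .
\end{equation}

Define
\[
\Phi(z)=\max_\beta\Big\{\tfrac12\|z\|^2-O(z,\beta)/G\Big\}.
\]
The expression in braces is affine in $z$ with slope $X\bar\beta$. Hence $\Phi$ is convex, and every SplitReg fit at $z$ is a subgradient of $\Phi$ at $z$. Also $0\le\Phi(z)\le\|z\|^2/2$. For an orthogonal projection $\Pi$ let
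\[
W_\Pi=\E\Phi(y)-\E\Phi(y-\Pi\eps),\qquad B=\min_\beta O(\mu,\beta)/G .
\]
By \eqref{eq:jensen} there is a non-random $b^*$ with
\begin{equation}\label{eq:bstar}
Q_{\lambda,\bar\kappa}(\mu,b^*)\le B .
\end{equation}

\begin{lemma}\label{le:WB}
Let $f$ be a SplitReg fit at $y$. Then $\|f\|\le\|y\|$ and
\begin{equation}\label{eq:B}
B\le\mu^\top\eps+(f-\mu)^\top(\eps-\mu).
\end{equation}
Moreover, $B\le\sqrt{(1+\SNR)R}$ and $W_\Pi\le\tau\sqrt{R\tr\Pi}$.
\end{lemma}

\begin{proof}
For every $z$ we have $O(z,\beta)/G=\frac12\|z-X\bar\beta\|^2+P_1(\beta)+P_2(\beta)$. Here $P_1$ collects the $\ell_1$ terms, and $P_2$ collects the ridge terms, the diversity terms and $(2G)^{-1}\sum_g\|X(\beta^g-\bar\beta)\|^2$. These functions are non-negative and positively homogeneous of degrees one and two. At a minimizer, differentiating $O(y,t\beta)$ at $t=1$ gives $f^\top(y-f)=P_1+2P_2\ge0$. Thus $\|f\|\le\|y\|$, and
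\[
B\le\tfrac12\|f-\mu\|^2+f^\top(y-f)=\mu^\top\eps+(f-\mu)^\top(\eps-\mu)-\tfrac12\|f-\mu\|^2 .
\]
The subgradient inequality gives $W_\Pi\le\E f^\top\Pi\eps=\E(f-\mu)^\top\Pi\eps$. The last two claims now follow from the Cauchy--Schwarz inequality.
\end{proof}

Let $\R^S$ denote the vectors in $\R^p$ supported on $S$, and put $|b|_\kappa^2=\|Xb\|^2+\kappa\|b\|^2$. We use the following elastic net version of the noise barrier of Bellec (2018):
\[
\psi_S(z;\lambda_1,\kappa_1)=\sup\{z^\top Xb-\lambda_1\|b\|_1:\ b\in\R^S,\ |b|_{\kappa_1}\le1\}.
\]
It is the smallest $\psi\ge0$ such that $z^\top Xb\le\lambda_1\|b\|_1+\psi|b|_{\kappa_1}$ for all $b\in\R^S$. As a function of $z$ it is convex, even and 1-Lipschitz. We omit $S$ when $S=\{1,\dots,p\}$, and we abbreviate $\psi_S(z)=\psi_S(z;2\lambda,\kappa)$. By homogeneity,
\begin{equation}\label{eq:psi}
\psi_S(z)^2=\sup_{b\in\R^S}\{2z^\top Xb-|b|_\kappa^2-4\lambda\|b\|_1\}.
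\end{equation}
For a positive semi-definite matrix $M$ write $\omega(M)=M(I+M)^{-1}$. Let $H_S=\omega(X_SX_S^\top/\kappa)$ if $\kappa>0$, and let $H_S$ be the projection onto the column space of $X_S$ if $\kappa=0$. In both cases
\begin{equation}\label{eq:H}
z^\top H_Sz=\max_{b\in\R^S}\{2z^\top Xb-|b|_\kappa^2\}.
\end{equation}

The next lemma is the main step. It is a degrees of freedom bound in the spirit of Stein (1981), and it does not require the fit to be continuous in $y$.

\begin{lemma}\label{le:key}
For every orthogonal projection $\Pi$ there is a non-random partition $S_0,S_1,\dots,S_G$ of $\{1,\dots,p\}$, possibly with empty parts, such that
\[
\E\psi_{S_0}(\Pi\eps)^2+\tau^2\sum_{g=1}^G\tr(\Pi H_{S_g})\le8G\,W_\Pi .
\]
\end{lemma}

\begin{proof}
Let $V$ be the minimum of the left side over all partitions. Fix $z\in\R^n$ and a minimizer $\beta$ of $O(z,\cdot)$, and put
\[
\Gamma(v)=\Phi(z+v)-\Phi(z)-v^\top X\bar\beta\ge0 .
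\]
Using $\beta+d$ in the definition of $\Phi(z+v)$ gives
\begin{equation}\label{eq:try}
G\,\Gamma(v)\ge v^\top X\sum_gd^g-\{O(z,\beta+d)-O(z,\beta)\}.
\end{equation}
Let $S_0$ be the set of variables that no model uses. Put each other variable $j$ in exactly one set $S_g$ for which $\beta_j^g\ne0$.

First take $d^g\in\R^{S_g}$ for each $g$, small enough that no sign changes. Each variable is perturbed in at most one model, so the diversity penalty is affine in $d$. Therefore $O(z,\beta+d)-O(z,\beta)$ equals $\frac12\sum_g|d^g|^2_\kappa$ plus a linear function of $d$. The linear function vanishes because $\beta$ is a minimizer. Let $d^g$ be $t$ times a maximizer in \eqref{eq:H} for $v$ and $S_g$. Then \eqref{eq:try} gives
\begin{equation}\label{eq:active}
2G\,t^{-2}\,\Gamma(tv)\ge\sum_{g=1}^Gv^\top H_{S_g}v\quad\text{for all sufficiently small }t>0.
\end{equation}

Next take $d^1=b/2$ with $b\in\R^{S_0}$, and $d^g=0$ for $g>1$. The diversity penalty does not change. With $r=z-X\beta^1$, \eqref{eq:try} and \eqref{eq:psi} give
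\begin{equation}\label{eq:inactive}
8G\,\Gamma(v/2)\ge\psi_{S_0}(v+2r)^2 .
\end{equation}

Now let $v=\Pi\tilde\eps$, where $\tilde\eps$ is an independent copy of $\eps$, and set
\[
\gamma_z(t)=\E\Phi(z+tv)-\Phi(z)=\E\Gamma(tv)\ge0 .
\]
The function $\psi_{S_0}^2$ is convex and even and $v$ is symmetric, so $\E\psi_{S_0}(v+2r)^2\ge\E\psi_{S_0}(v)^2$. From \eqref{eq:active}, \eqref{eq:inactive} and Fatou's lemma we obtain, for every $z$,
\begin{equation}\label{eq:V}
V\le2G\liminf_{i\to\infty}i^2\gamma_z(1/i)+8G\gamma_z(1/2).
\end{equation}

It remains to average over $z$. Let $y_u=y-(1-u)\Pi\eps$ and $\varphi(u)=\E\Phi(y_u)$. The function $\varphi$ is convex and even, hence non-decreasing on $[0,\infty)$, and $\varphi(1)-\varphi(0)=W_\Pi$. The vector $y_{1/2}+tv$ has the law of $y_u$ with $u=(1/4+t^2)^{1/2}\le1/2+t^2$. For $t\le1/2$, convexity therefore gives
\[
\E\gamma_{y_{1/2}}(t)=\varphi(u)-\varphi(1/2)\le2t^2\{\varphi(1)-\varphi(1/2)\}\le2t^2W_\Pi .
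\]
Putting $z=y_{1/2}$ in \eqref{eq:V} and using Fatou's lemma again gives $V\le4GW_\Pi+4GW_\Pi$.
\end{proof}

The remaining three lemmas are versions of known facts, and we include their short proofs. The first is the usual slow rate argument (B\"uhlmann and van de Geer, 2011).

\begin{lemma}\label{le:slow}
If $\hat b$ minimizes $Q_{\lambda_1,\kappa_1}(y,\cdot)$, then for every $b\in\R^p$
\[
\|X\hat b-\mu\|^2\le12\,\psi(\eps;\lambda_1,\kappa_1)^2+12\,Q_{\lambda_1,\kappa_1}(\mu,b).
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi(\eps;\lambda_1,\kappa_1)$ and $a^2=\|Xb-\mu\|^2+\kappa_1\|b\|^2$, and define $\hat a$ from $\hat b$ in the same way. Since $|\hat b-b|_{\kappa_1}\le\hat a+a$,
\[
\tfrac12(\hat a^2-a^2)\le\eps^\top X(\hat b-b)+\lambda_1(\|b\|_1-\|\hat b\|_1)\le2\lambda_1\|b\|_1+\psi(\hat a+a).
\]
Thus $(\hat a-\psi)^2\le(a+\psi)^2+4\lambda_1\|b\|_1$, and so $\hat a^2\le12\psi^2+3a^2+12\lambda_1\|b\|_1$.
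\end{proof}

The second is a weak form of the waist inequality of Gromov (2003). The increment bound in its proof is due to Schechtman (1989). For Gaussian concentration, the Poincar\'e inequality and Dudley's entropy bound, see Boucheron, Lugosi and Massart (2013).

\begin{lemma}\label{le:waist}
Let $Z$ be the zero set of an odd continuous map from $\R^n$ to $\R^d$. Then $\E\dist(\eps,Z)^2\le C\tau^2d$.
\end{lemma}

\begin{proof}
We may assume that $d\ge1$ and, after rescaling, that $\tau=1$. Let $\chi=\dist(\cdot,Z)$, and let $\Xi$ be an $n\times(d+1)$ standard Gaussian matrix. By the Borsuk--Ulam theorem, every odd continuous map from the unit sphere of $\R^{d+1}$ to $\R^d$ has a zero. Hence $\min_{\|\theta\|=1}\chi(\Xi\theta)=0$.

For unit vectors $\theta_1,\theta_2$, the vectors $a=\Xi(\theta_1+\theta_2)/2$ and $b=\Xi(\theta_1-\theta_2)/2$ are independent. Given $a$, the increment $\chi(\Xi\theta_1)-\chi(\Xi\theta_2)=\chi(a+b)-\chi(a-b)$ is an odd 2-Lipschitz function of $b$. It is therefore centered and sub-Gaussian with parameter $\|\theta_1-\theta_2\|$. Dudley's bound gives
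\[
\E\chi(\eps)=\E\max_\theta\{\chi(\Xi\theta_1)-\chi(\Xi\theta)\}\le C\sqrt{d+1}.
\]
Finally, $\chi(\eps)$ has variance at most one by the Poincar\'e inequality.
\end{proof}

The third lemma and its proof are due to Ando and Zhan (1999).

\begin{lemma}\label{le:AZ}
Let $M=\sum_gM_g$ with each $M_g$ positive semi-definite, and let $\Pi$ project onto $k$ leading eigenvectors of $M$. Then $\tr\{\Pi\omega(M)\}\le\sum_g\tr\{\Pi\omega(M_g)\}$.
\end{lemma}

\begin{proof}
Work in an eigenbasis, so that $(I+M)^{-1}$ is diagonal with entries $\nu_1\le\dots\le\nu_n$. With $Y=M_g^{1/2}$, which is symmetric,
\[
\tr\{\Pi(I+M)^{-1}M_g\}=\sum_{i\le k}\sum_l\nu_iY_{il}^2\le\sum_{i\le k}\sum_l\nu_lY_{il}^2=\tr\{\Pi Y(I+M)^{-1}Y\}.
\]
Use $(I+M)^{-1}\preceq(I+M_g)^{-1}$ and sum over $g$.
\end{proof}

\subsection*{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take the partition given by Lemma \ref{le:key} for $\Pi=I$, and let $A=S_1\cup\dots\cup S_G$. We have $\tr H_A\le\sum_{g\ge1}\tr H_{S_g}$, by Lemma \ref{le:AZ} if $\kappa>0$ and by subadditivity of the rank if $\kappa=0$. Hence
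\begin{equation}\label{eq:two}
\E\psi_{S_0}(\eps)^2+\tau^2\tr H_A\le8GW_I .
\end{equation}
We show that the left side controls the barrier $\psi(\eps)$ of the whole design.

Consider the closed, convex and symmetric set
\[
K=\{(r,u)\in\R^n\times\R^p:\ |x_j^\top r+\sqrt\kappa\,u_j|\le2\lambda\ \text{ for all }j\in S_0\}.
\]
By linear programming duality, its support function at $v$ is the minimum of $2\lambda\|b\|_1$ over the $b\in\R^{S_0}$ with $(Xb,\sqrt\kappa\,b)=v$, and is infinite if there is no such $b$. It follows that $\psi_{S_0}(z)=\dist((z,0),K)$. Let $(r(z),u(z))$ be the projection of $(z,0)$ onto $K$. This is an odd continuous function of $z$.

Let $F$ be the span of the eigenvectors of $H_A$ with eigenvalue larger than $1/2$, so that $\dim F\le2\tr H_A$. Lemma \ref{le:waist} applies to $Z=\{z:r(z)\perp F\}$ and gives
\begin{equation}\label{eq:Z}
\E\dist(\eps,Z)^2\le C\tau^2\tr H_A .
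\end{equation}
Given $\eps$, let $z$ be a nearest point of $Z$, and write $r=r(z)$ and $u=u(z)$. Then
\[
D:=\|(\eps-r,u)\|\le\|\eps-z\|+\psi_{S_0}(z)\le\psi_{S_0}(\eps)+2\dist(\eps,Z).
\]
On $F^\perp$ we have $X_AX_A^\top\preceq2\kappa H_A$. Since $r\perp F$,
\[
\|X_A^\top r\|\le\sqrt{2\kappa}\,\|H_A^{1/2}r\|\le\sqrt{2\kappa}\,(\|H_A^{1/2}\eps\|+D).
\]
Because $(r,u)\in K$, every $b\in\R^p$ satisfies
\begin{align*}
\eps^\top Xb&\le(\eps-r)^\top Xb+\sum_{j\in S_0}(2\lambda|b_j|-\sqrt\kappa\,u_jb_j)+\|X_A^\top r\|\,\|b\|\\
&\le2\lambda\|b\|_1+\{(1+\sqrt2)D+\sqrt2\|H_A^{1/2}\eps\|\}\,|b|_\kappa .
\end{align*}
The expression in braces is therefore an upper bound for $\psi(\eps)$. By \eqref{eq:two} and \eqref{eq:Z}, $\E\psi(\eps)^2\le CGW_I$.

Apply Lemma \ref{le:slow} with $(\lambda_1,\kappa_1)=(2\lambda,2\kappa)$ and $b=b^*$. The barrier is non-increasing in $\kappa_1$, and $Q_{2\lambda,2\kappa}(\mu,b^*)\le2B$ by \eqref{eq:bstar}. Thus
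\begin{equation}\label{eq:core}
R_{\EN}(\alpha,2\lambda_s)\le C(GW_I+B).
\end{equation}
By Lemma \ref{le:WB} the right side is at most $C(G+\sqrt{1+\SNR})\sqrt R$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:G}]
If $\lambda_d\le\kappa$, then \eqref{eq:jensen} is an equality when all the models coincide. So SplitReg is an elastic net, and a Lasso if $\alpha=1$, and there is nothing to prove. Assume that $\lambda_d>\kappa$, so that $\bar\kappa=G\kappa$.

We first weight the predictors by a penalized form of the determinant criterion of optimal design (Kiefer and Wolfowitz, 1960). Put $t^2=48\lambda^2\log(eG)/\tau^2$, and let $w$ maximize
\[
\log\det(I+M)-t^2\sum_jw_j,\qquad M=\sum_jw_jx_jx_j^\top,
\]
subject to $0\le w_j\le1/(G\kappa)$. If $\kappa=0$ there is no upper limit, but then $t>0$ and a maximizer still exists. The first order conditions are
\begin{equation}\label{eq:foc}
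x_j^\top(I+M)^{-1}x_j\ge t^2\ \text{ if }w_j>0,\qquad x_j^\top(I+M)^{-1}x_j\le t^2\ \text{ if }w_j<\frac1{G\kappa}.
\end{equation}
Let $m_i$ be the eigenvalues of $M$, and put $T=\sum_i\min(m_i,1)$ and $U=4\lambda^2\sum_jw_j$. By \eqref{eq:foc}, $t^2\sum_jw_j\le\tr\omega(M)\le T$. Hence
\begin{equation}\label{eq:U}
12\,U\log(eG)\le\tau^2T .
\end{equation}

Next we bound $T$. Let $1/G\le\theta\le1$ and $M_S=(2\theta)^{-1}\sum_{j\in S}w_jx_jx_j^\top$. Then
\[
z^\top\omega(M_S)z=\max_b\Big\{2z^\top Xb-\|Xb\|^2-2\theta\sum_jb_j^2/w_j\Big\},
\]
where $b$ is supported on the $j\in S$ with $w_j>0$. For these $j$ we have $\theta/w_j\ge\kappa$ and $4\lambda|b_j|\le\theta b_j^2/w_j+4\lambda^2w_j/\theta$. Comparing with \eqref{eq:H} and \eqref{eq:psi} gives
\[
\omega(M_S)\preceq H_S,\qquad z^\top\omega(M_S)z\le\psi_S(z)^2+U/\theta .
\]
Let $\Pi$ project onto $k$ leading eigenvectors of $M$. Apply Lemma \ref{le:AZ} to the partition from Lemma \ref{le:key}, using the second inequality for $S_0$ and the first for the other parts. With Lemma \ref{le:WB} this yields
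\begin{equation}\label{eq:level}
\tau^2\tr\{\Pi\,\omega(M/(2\theta))\}\le8G\tau\sqrt{kR}+U/\theta .
\end{equation}
Note that $x/(2+x)\ge\min(x,1)/3$ for $x\ge0$. Taking $k=n$ and $\theta=1/G$ in \eqref{eq:level} gives
\[
\tau^2\sum_i\min(m_i,1/G)\le24\sqrt R+3U .
\]
Now take $k=k_\theta=\#\{i:m_i>\theta\}$. Since $8G\tau\sqrt{kR}\le\tau^2k/6+96G^2R$, we get
\[
\tau^2k_\theta\le576G^2R+6U/\theta .
\]
We have $T=\sum_i\min(m_i,1/G)+\int_{1/G}^1k_\theta\,d\theta$, and so $\tau^2T\le24\sqrt R+576G^2R+6U\log(eG)$. By \eqref{eq:U},
\begin{equation}\label{eq:T}
\tau^2T\le48\sqrt R+1152\,G^2R .
\end{equation}

Finally we bound the risk of the elastic net with $\kappa_1=G\kappa$ and $\lambda_1=2\tau t\sqrt{\log(8p)}\le14L\lambda$. Let $\Pi$ project onto the eigenvectors with $m_i>1$, and put $r=(I-\Pi)\eps$. Since $I-\Pi\preceq2(I+M)^{-1}$, \eqref{eq:foc} shows that $x_j^\top r$ has variance at most $2\tau^2t^2$ whenever $w_j<1/(G\kappa)$. By a union bound, with probability at least $3/4$ all these $j$ satisfy $|x_j^\top r|\le\lambda_1$. On that event, applying the Cauchy--Schwarz inequality to the remaining $j$ gives, for all $b$,
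\[
\eps^\top Xb\le\|\Pi\eps\|\,\|Xb\|+\lambda_1\|b\|_1+(r^\top Mr)^{1/2}\sqrt{\kappa_1}\,\|b\| .
\]
So on that event $\psi=\psi(\eps;\lambda_1,\kappa_1)$ satisfies $\psi^2\le\|\Pi\eps\|^2+r^\top Mr$, and the right side has mean $\tau^2T$. By Markov's inequality, $\psi\le2\tau\sqrt T$ with probability at least $1/2$. The variance of $\psi$ is at most $\tau^2$ by the Poincar\'e inequality, and a median is within one standard deviation of the mean. Hence $\E\psi^2\le8\tau^2T+3\tau^2$.

By \eqref{eq:bstar}, $Q_{\lambda_1,\kappa_1}(\mu,b^*)\le14LB$. The theorem follows from Lemma \ref{le:slow}, \eqref{eq:T} and Lemma \ref{le:WB}. If $\alpha=1$ then $\kappa_1=0$, so the estimator used is a Lasso.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cv}]
Write $\Phi_m$, $W_m$ and $B_m$ for $\Phi$, $W_I$ and $B$ under candidate $m$. Let $\hat m$ be the selected candidate, $f$ its fit, and $\pi_m=P(\hat m=m)$. By \eqref{eq:core} it suffices to bound $\E B_{\hat m}$ and $\E W_{\hat m}$. Inequality \eqref{eq:B} holds for every candidate and every $\eps$, so $\E B_{\hat m}\le\sqrt{(1+\SNR)R}$.

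Talagrand (1996) proved that a law with relative entropy $D$ with respect to $N(\mu,\tau^2I)$ can be coupled with that Gaussian law at mean squared distance at most $2\tau^2D$. If $\pi_m>0$, the law of $y$ given $\hat m=m$ has relative entropy at most $\log(1/\pi_m)$. Let $\tilde y\sim N(\mu,\tau^2I)$ be coupled with it in this way. By the subgradient inequality and Lemma \ref{le:WB}, $\Phi_m(\tilde y)-\Phi_m(y)\le\|\tilde y\|\,\|\tilde y-y\|$. Therefore
\[
W_m\le\E\{\Phi_m(y)-\Phi_m(\mu)\mid\hat m=m\}+\tau\sqrt{2(1+\SNR)\log(1/\pi_m)} .
\]
Average over $m$ with weights $\pi_m$. The first term contributes at most $\E f^\top\eps\le\sqrt R$. For the second, use $\sum_m\pi_m\sqrt{\log(1/\pi_m)}\le\sqrt{\log J}$.
\end{proof}

\subsection*{Proofs for the examples}

The designs are built from orthonormal vectors that are orthogonal to the constant vector, so their columns are centered. The columns fall into mutually orthogonal blocks, and both objectives separate over the blocks.

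An \emph{isolated} predictor is a block consisting of one unit column $x_j$ orthogonal to $\mu$. Put $\xi_j=x_j^\top\eps$. The coefficient of $x_j$ in the elastic net with parameters $(\lambda_1,\kappa_1)$ has absolute value $(|\xi_j|-\lambda_1)_+/(1+\kappa_1)$. For SplitReg with $\kappa=0$ and $\lambda_d\ge1$, put $a_j=\sum_g|\beta_j^g|$. The contribution of $x_j$ to the objective is at least
\[
G\xi_j^2/2-(|\xi_j|-\lambda)a_j+a_j^2/2 ,
\]
with equality when a single model uses $x_j$, with the sign of $\xi_j$. So it is optimal to give $x_j$ to a single model, and every global minimizer has $a_j=(|\xi_j|-\lambda)_+$. In particular,
\begin{equation}\label{eq:iso}
|\bar\beta_j|\le(|\xi_j|-\lambda)_+/G,\qquad \E\bar\beta_j^2\le G^{-2}\tau^2e^{-\lambda^2/(2\tau^2)} .
\end{equation}
For $G=2$ these minimizers are described in Proposition 1 of Christidis et al.\ (2017).

\begin{proof}[Proof of Proposition \ref{pr:two}]
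Put $\ell=\tau\sqrt{\log(n/k)}$, $a=\sqrt{s/(2k)}$, $\eta^2=\ell/(8a)$ and $q=\sqrt{1+\eta^2}$. Then $\lambda=\sqrt2\,\ell$. If $k/n$ is small enough, $\tau\le\ell\le a/16$ and $q\le\sqrt2$. Take $\lceil n/2\rceil$ isolated predictors and $k$ blocks of the form
\[
x_1=\frac{u+v}{\sqrt2},\quad x_2=\frac{u-v}{\sqrt2},\quad x_3=\frac{\eta e-v}{q},\quad x_4=\frac{\eta e+v}{q},
\]
each with its own orthonormal vectors $u,v,e$. In each block the mean is
\[
a(u+\eta e)=a(\sqrt2x_1+qx_3)=a(\sqrt2x_2+qx_4),
\]
so that $\SNR=ka^2q^2\le s$.

We begin with SplitReg. By \eqref{eq:iso} the isolated predictors contribute at most $k/n$ to $R$. Fix one of the $k$ blocks. Let $\zeta\in\R^3$ be its noise, let $\Delta^g$ be the error of the fit of model $g$, and put $D=\|\Delta^1\|+\|\Delta^2\|$. The two representations of the mean have disjoint supports and $\ell_1$ norm $\nu=a(\sqrt2+q)$. Comparing the minimizer with this pair gives
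\begin{equation}\label{eq:block}
\tfrac14D^2\le\|\zeta\|D+\lambda\sum_{g=1}^2(\nu-\|\beta^g\|_1)-\lambda_d\sum_{j=1}^4|\beta^1_j\beta^2_j| .
\end{equation}
We claim that the last two terms add up to at most $12\lambda D$. This is clear if $D\ge a/2$, because then $2\nu\le12D$. Otherwise let $m_g=\min(|\beta_1^g|,|\beta_2^g|)$. The $u$ and $v$ coordinates of the fit give
\begin{align*}
|\beta_1^g|+|\beta_2^g|&\ge\sqrt2\,(a-\|\Delta^g\|),\\
|\beta_3^g|+|\beta_4^g|&\ge q\big(|\beta_1^g-\beta_2^g|/\sqrt2-\|\Delta^g\|\big)\ge q\big(a-2\|\Delta^g\|-\sqrt2\,m_g\big).
\end{align*}
Hence $\nu-\|\beta^g\|_1\le5\|\Delta^g\|+2m_g$. The first of these inequalities also gives
\[
\sum_j|\beta^1_j\beta^2_j|\ge\max(m_1,m_2)\,a/\sqrt2\ge2\lambda(m_1+m_2),
\]
and the claim follows. By \eqref{eq:block}, $D\le4\|\zeta\|+48\lambda$. Summing over the blocks gives $R\le Ck\ell^2=C\delta$.

Now consider the elastic net with parameters $(\lambda_1,\kappa_1)$. If $\lambda_1\le\ell/2$ and $\kappa_1\le1$, the isolated predictors contribute at least
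\[
\tfrac18P(|\xi_j|>\ell/2+\tau)\ge c(k/n)^{1/4}\ge c\,\delta^{3/8}\ge c\sqrt{s\delta}
\]
to the risk. Otherwise fix a block, with fitted coefficients $b_1,\dots,b_4$. If $|b_3|+|b_4|\ge a/2$, the penalty on $b_3$ and $b_4$ is at least $\min(\ell a/4,a^2/16)=\ell a/4$. Replace $b_1$ and $b_2$ by their average and $b_3$ and $b_4$ by zero. This saves that penalty, does not increase the penalty on $b_1$ and $b_2$, and leaves the $u$ coordinate of the fit unchanged. The squared error term increases by at most
\[
Y=\tfrac12\{(v^\top y)^2+(e^\top y)^2\},\qquad \E Y=\ell a/16+\tau^2\le\ell a/8 .
\]
With probability at least $1/2$ we have $Y<\ell a/4$, and optimality then forces $|b_3|+|b_4|<a/2$. In that case the error in the direction $e$ is at least $\eta a/2$. The risk is thus at least $k\eta^2a^2/8=k\ell a/64\ge c\sqrt{s\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:many}]
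Put $\eta=\tau/(8G)$, $q=\sqrt{1+\eta^2}$ and $\lambda=\eta\tau^2$. Take $N$ isolated predictors and one block containing $G$ copies of each of $(\eta e+v)/q$ and $(\eta e-v)/q$. Let $\mu=e$.

In the block, each model can represent $\mu$ exactly with its own pair of columns, at penalty $\lambda q/\eta\le\sqrt2\tau^2$. With $\zeta\in\R^2$ and $\Delta^g$ defined as before, comparison with this choice gives
\begin{equation}\label{eq:pair}
\frac1G\sum_g\|\Delta^g\|^2\le4\|\zeta\|^2+6\tau^2 .
\end{equation}
Together with \eqref{eq:iso}, this proves that $R\le C(1+N/G^2)/n$.

For the elastic net with $\lambda_1\le\tau$ and $\kappa_1\le1$, the isolated predictors contribute at least $cN/n$ to the risk. Otherwise, suppose that the $e$ coordinate of the fit is at least $1/2$. The $2G$ coefficients of the block then have $\ell_1$ norm at least $1/(2\eta)=4G/\tau$, so their penalty is at least $4$. Comparison with zero coefficients shows that this penalty is at most $\{(v^\top y)^2+(e^\top y)^2\}/2$, which has mean at most one. Hence the $e$ coordinate is below $1/2$ with probability at least $3/4$, and the risk is at least $3/16$.
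\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Letting $\lambda_s\to\infty$ shows that $R^*\le\SNR\le1$. The upper bound then follows from Theorems \ref{th:main} and \ref{th:G}.

For the lower bound, apply Proposition \ref{pr:two} with $s=1$ and the largest admissible $k$ for which its bound on $R$ is at most $\rho$. Increasing $k$ by one at most doubles $\delta$, and $\delta\ge c$ at the end of the admissible range. Hence $\delta\ge c\rho$ and $\mathcal F(\rho)\ge c\sqrt\rho$. Proposition \ref{pr:many} with $N=\min(n-3,\lfloor cG^2n\rho\rfloor)$ gives $\mathcal F(\rho)\ge c\min(1,G^2\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:local}]
In both parts use a global minimizer on the block that carries the signal. By \eqref{eq:pair}, each of the two models has risk at most $C/n$ there.

For the first part, give each isolated predictor the coefficients
\[
\beta_j^1=\beta_j^2=\operatorname{sign}(\xi_j)\frac{(|\xi_j|-\lambda)_+}{1+\lambda_d}.
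\]
Each coefficient equals $\xi_j$ soft-thresholded at $\lambda$ plus $\lambda_d$ times the absolute value of the other. So this is a coordinate-wise minimizer. The isolated predictors contribute at most $N\tau^2/\lambda_d^2\le1/n$ to its risk.

For the second part, give all the isolated predictors to the first model.
\end{proof}

\end{document}
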